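# Risk Minimization without Variance: What Replaces the Gaussian Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study risk minimization for Lipschitz losses of linear predictors in a symmetric convex body, when the marginals of the data have only a $p$-th moment, $1<p<2$. With finite variance, the benchmark complexity is the Gaussian width $\mathbb E\|G\|$. We show that without variance its place is taken by the largest value of $\mathbb E\|AG\|$ over matrices $A$ of Schatten $r$-norm one, where $r=2p/(2-p)$. For every norm of cotype less than $r$, we determine the minimax excess risk up to constants, for all sample sizes, dimensions and confidence levels. This also gives the minimax error of mean estimation in these norms. The cotype threshold is exact. The main step is a majorizing measure theorem for the new width, proved by packing many independent signals into one Gaussian vector with contractive transport maps.

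## 1 Introduction

Insurance claims, packet counts and asset returns are often modelled by laws that have a mean but no variance. The best accuracy for estimating one such mean has order $n^{-(p-1)/p}$. A learner must compare a whole class of risks, and the question is which measure of the size of the class multiplies this rate.

We consider the following setting. An observation is a pair $(X,\ell)$, where $X\in\mathbb R^d$ and $\ell$ is a random $1$-Lipschitz function with $\ell(0)=0$. For $t$ in a symmetric convex body $T$, put
$$f_t=\ell(\langle t,X\rangle),\qquad m_t=\mathbb Ef_t,\qquad m^*=\min_{t\in T}m_t .$$
The only assumption on the law is
$$\mathbb E|\langle X,u\rangle|^p\le |u|^p\quad\text{for all }u\in\mathbb R^d, \tag{1}$$
where $|\cdot|$ is the Euclidean norm. A bound by $\langle\Sigma u,u\rangle^{p/2}$ reduces to (1) on replacing $T$ by $\Sigma^{1/2}T$.

Let $\mathcal R_{n,\delta}(T)$ be the infimum of those $\varepsilon$ for which some rule $\hat t\in T$, based on $n$ independent observations, satisfies $\mathbb P(m_{\hat t}-m^*>\varepsilon)\le\delta$ under every such law.

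**Generic Example.** The choice $\ell(z)=|z-Y|-|Y|$ gives $L_1$ regression, with no condition on $Y$. Hinge, logistic, quantile and Huber losses fit in the same way, and a random Lipschitz constant can be absorbed into $X$. The choice $\ell(z)=z$ corresponds to estimating $\mathbb EX$ in the norm $\|x\|=\max_{t\in T}\langle x,t\rangle$.

**Literature Review.** Brownlees, Joly and Lugosi (2015) proposed minimizing Catoni's (2012) estimate of the risk. Fang, Li and Samorodnitsky (2023) extended this to $p<2$ through a chaining functional $\gamma_{2,p}$, with $L_1$ regression and kernel learning among their examples. They give no lower bound. The present paper asks what the correct functional is for such examples.

For $p=2$, Lugosi and Mendelson (2019) solved Euclidean mean estimation. Bartl and Mendelson (2025) attained the Gaussian width for general classes, given the $L_2$ metric up to constants and an $L_4$–$L_2$ equivalence. Aden-Ali et al. (2026) obtained sharp rates in $\ell_s$ norms under identity covariance.

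For $p<2$, Cherapanamjeri et al. (2022) solved mean estimation in the Euclidean norm under the centered form of (1), and Tajdini et al. (2026) studied linear regression. Oliveira and Resende (2023) allow general norms. Their main bound contains the expected error of the sample mean, and they ask whether that term is optimal. Under (1) it can be as large as $n^{-(p-1)/p}\mathbb E\|G\|$. To our knowledge, matching bounds for general norms were not available when $p<2$.

| Complexity | $p=2$ | $1<p<2$ |
|---|---|---|
| Euclidean norm | $\sqrt d$ | $d^{(p-1)/p}$ |
| General norms | $\mathbb E\Vert G\Vert$ | $\sup_{\Vert A\Vert_{S_r}\le1}\mathbb E\Vert AG\Vert$ (this paper, cotype $<r$) |

**Technical Overview.** The estimator clips loss differences along a random chain. Robust estimation of the links follows Bartl and Mendelson (2025). Random chains come from Audibert and Bousquet (2007), and level-dependent truncation goes back to Ossiander (1987). We control all the links together, by the Gaussian averaging behind Maurey's (1974) factorization theorem.

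This leads to a rate–distortion functional $\mathcal M$, modelled on Talagrand's (2021) functionals $\gamma_{\alpha,\beta}$. Information-theoretic forms of the classical majorizing measure theorem appear in Liu (2025) and Zadik (2026).

The main difficulty is to bound $\mathcal M$ by the width. A large value of $\mathcal M$ produces a random signal $\xi$ of large norm. We pack $L$ independent copies of $\xi$ into one family of Gaussian vectors, with an error controlled by the width. Chaining then shows that their sum grows at most like $L^{1/r}$, while cotype $s$ forces growth like $L^{1/s}$. When $s<r$, the packing error must account for the difference.

**Notations.** Throughout,
$$q=\frac p{p-1},\quad r=\frac{2p}{2-p},\quad \beta=\frac r{r-1},\qquad\text{so}\qquad \frac1q+\frac1r=\frac12,\quad \frac1p=\frac12+\frac1r .$$
Thus $r>2$ and $1<\beta<2$. We use the scales
$$\lambda_j=2^{-j},\qquad a_j=\lambda_j^{1/r},\qquad \sigma_j=\lambda_j^{1/\beta},\qquad\text{so that }a_j\sigma_j=\lambda_j .$$
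The vector $G$ has the standard Gaussian law $\gamma$, and $\epsilon_i$ are independent signs. We write $\|A\|_{S_r}$ for the $\ell_r$ norm of the singular values, $I$ for mutual information, and $\mathrm{KL}$ for relative entropy. Finally, $D=\max_{t\in T}|t|$.

**Organization.** Section 2 states the main results. Section 3 gives the estimator and the lower bounds. Section 4 contains the majorizing measure theorem, Section 5 gives examples, and Section 6 concludes. All proofs are in the appendix.

## 2 The Schatten Width with $p\in(1,2)$

Define
$$W_N(T)=\sup\{\mathbb E\|AG\|:\ \|A\|_{S_r}\le1,\ \operatorname{rank}A\le N\},\qquad W(T)=W_d(T).$$
At $p=2$ we would have $r=\infty$, and $W(T)$ would be the Gaussian width. Let $e_N(T)$ be the least $\varepsilon$ for which $T$ contains a Euclidean $\varepsilon$-net of at most $2^N$ points.

The norm has *cotype $s$ with constant $K$* if, for all finite sequences $(x_i)$,
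$$\Big(\sum\|x_i\|^s\Big)^{1/s}\le K\,\mathbb E\Big\|\sum\epsilon_ix_i\Big\|.$$
Subspaces of $L_s$ and of the Schatten class $S_s$ have cotype $\max(s,2)$, with $K$ depending only on $s$.

**Theorem 2.1.** *Suppose that $\|\cdot\|$ has cotype $s<r$ with constant $K$. For all $n,d\ge1$ and $\delta\le1/200$,*
$$\mathcal R_{n,\delta}(T)\asymp \frac{W_n(T)}{n^{1/q}}+e_n(T)+D\min\Big\{1,\frac{\log(1/\delta)}n\Big\}^{1/q}. \tag{2}$$
*Moreover,*
$$\mathcal R_{n,\delta}(T)\lesssim\frac{W(T)+D\log^{1/q}(1/\delta)}{n^{1/q}} . \tag{3}$$
*If $n\ge\max\{d,\log(1/\delta)\}$, then (3) can be reversed, already for $\ell(z)=z$. All constants depend only on $p,s,K$.*

The hypothesis holds for every $p\in(1,2)$ in spaces of cotype $2$. These include all Hilbertian norms, all norms induced from $L_1$, and the nuclear norm.

**Corollary 2.2.** *Under the same hypothesis, let $\delta\le 1/200$ and $n\ge C_p(d+\log(1/\delta))$. Consider all laws with an arbitrary mean $\mu$ such that $X-\mu$ satisfies (1). The minimax value of $\|\hat\mu-\mu\|$ at confidence $1-\delta$ has the order of the right side of (3).*

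The restriction on the cotype cannot be relaxed, even to $s=r$.

**Theorem 2.3.** *For an infinite-dimensional Banach space $E$, the following are equivalent.*

1. *$E$ has cotype $s$ for some $s<r$.*
2. *There is a constant $C$ such that $\mathcal R_{n,1/200}(T)\le CW(T)n^{-1/q}$ whenever $n\ge d$ and $\|x\|=\|ux\|_E$ for an injective linear map $u:\mathbb R^d\to E$.*

*If the first statement fails, the second fails already for $\ell(z)=z$.*

## 3 Bounding $m_{\hat t}-m^*$

### 3.1 Finite classes

Let $S\subset\mathbb R^d$ be finite and let $\theta$ have law $\nu$ on $S$. Put
$$R_\nu(\sigma)=\min_M\Big\{I(\theta;M)+\sigma^{-2}\,\mathbb E\big|\theta-\mathbb E[\theta|M]\big|^2\Big\},\qquad \mathcal M(S)=\sup_\nu\sum_{j\ge1}\lambda_jR_\nu(\sigma_j).$$
The minimum runs over all random variables $M$ defined jointly with $\theta$. The objective is the average of a continuous function of the posterior law, and the only constraint is that the posteriors average to $\nu$. By Carathéodory's theorem, some minimizer takes at most $|S|+1$ values. Taking $M=\theta$ shows $\mathcal M(S)\le\log|S|$.

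**Lemma 3.1.** *Let $\Lambda=2\mathcal M(S)+1$. There are probability measures $\mu_j$ and $\pi_{t,j}$ on $S$ such that, for every $t\in S$,*
$$\sum_{j\ge1}\lambda_j\Big[\mathrm{KL}(\pi_{t,j}\|\mu_j)+\sigma_j^{-2}\int|t-u|^2\,\pi_{t,j}(du)\Big]\le\Lambda. \tag{4}$$

Suppose $S$ lies in the centered ball of radius $D\le2$. Let $\delta\le1/2$ and $k=\log(2/\delta)$. Let $j_0$ be the least nonnegative integer with $\lambda_{j_0}\le Dk^{-1/p}$, and put $\tau_j=\lambda_jn^{1/p}$. Set both $\mu_{j_0}$ and $\pi_{t,j_0}$ equal to the point mass at $0$.

Write $[z]_b$ for $z$ clipped to $[-b,b]$, and $f^{(i)}$ for the loss on observation $i$. Define
$$\hat m_t=\sum_{j>j_0}\iint\frac1n\sum_{i=1}^n\big[f^{(i)}_u-f^{(i)}_{u'}\big]_{3\tau_j}\,\pi_{t,j}(du)\,\pi_{t,j-1}(du').$$

**Theorem 3.2.** *Under (1), with probability at least $1-\delta$,*
$$\max_{t\in S}|\hat m_t-m_t|\le C_p\big(\Lambda n^{-1/q}+D(k/n)^{1/q}\big).$$

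**Remark 3.1.** No cotype assumption is needed here. Changing one observation moves $\hat m_t$ by at most $6\tau_{j_0}/n$. Hence, with $k+\eta n$ in place of $k$, the same bound survives adversarial replacement of $\eta n$ observations.

### 3.2 Lower bounds

**Proposition 3.3.** *Let $\delta\le1/200$.*

(a) *Under any finite cotype $s$ with constant $K$, $\mathcal R_{n,\delta}(T)\ge c_{s,K}W_n(T)n^{-1/q}$.*

(b) *For every $T$, $\mathcal R_{n,\delta}(T)\ge c\,e_n(T)$.*

(c) *For every $T$, $\mathcal R_{n,\delta}(T)\ge cD\min\{1,\log(1/\delta)/n\}^{1/q}$.*

Parts (a) and (c) use only the linear loss. Part (b) uses a nonconvex loss.

## 4 Working with $\mathcal M(S)$

The following purely geometric statement makes the bounds of Section 3 meet.

**Theorem 4.1.** *Suppose that $\|\cdot\|$ has cotype $s<r$ with constant $K$. Let $S\subset T$ be an $\varepsilon$-net with $|S|\le2^N$. If $W_N(T)+N^{1/q}\varepsilon\le1$, then $\mathcal M(S)\le C(p,s,K)$.*

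Since $W_N(T)\ge W_1(T)=\sqrt{2/\pi}\,D$, the normalization gives $D\le2$. The proof rests on three lemmas about such a set $S$. None uses cotype, and their constants depend only on $p$.

The first lemma extracts a signal from $S$.

**Lemma 4.2.** *There are a finitely valued random variable $M$ and independent standard Gaussian vectors $G_1,\dots,G_J$ with the following properties. Given $M$, the $G_j$ are again independent and have log-concave densities with respect to $\gamma$. With*
$$\zeta_j=\mathbb E[G_j|M],\quad I_j=I(G_j;M),\quad \xi=\sum_ja_j\zeta_j,\quad V=\mathbb E\|\xi\|,$$
*we have*
$$\mathcal M(S)\le CV,\qquad \sum_j\lambda_jI_j\le V,\qquad \sum_ja_j\sqrt{I_j}\le CN^{1/q}V^{1/r}. \tag{5}$$

The second is a chaining bound of the kind introduced by Asadi, Abbe and Verdú (2018).

**Lemma 4.3.** *Let $\theta\in S$ have law $\nu$ and be coupled arbitrarily with $G$. For every $j\ge1$,*
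$$\mathbb E\langle G,\theta\rangle\le\sigma_jI(G;\theta)+C+C\sum_{l=1}^j\sigma_lR_\nu(\sigma_l).$$

The third is the packing step. Simply adding $L$ Gaussian vectors would cost a factor $\sqrt L$. The lemma avoids that factor.

**Lemma 4.4.** *Let $\mathbf M=(M^1,\dots,M^L)$ consist of independent copies of $M$, with signals $\xi^1,\dots,\xi^L$. There are standard Gaussian vectors $G^0_j$ such that $I(G^0_j;\mathbf M)\le LI_j$ and*
$$\mathbb E\Big\|\sum_{i=1}^L\xi^i-\sum_ja_j\mathbb E[G^0_j|\mathbf M]\Big\|\le CL\,W_N(T)\,V^{1/r}.$$

## 5 Illustrative Examples

In this section $\delta=1/200$.

**Weighted $\ell_s$ norms.** The threshold in Theorem 2.3 appears as a change from polynomial to logarithmic dependence on the dimension.

**Proposition 5.1.** *Let $n\ge d$. If $\|x\|=(\sum_i|w_ix_i|^s)^{1/s}$ with $1\le s<r$, then*
$$\mathcal R_{n,\delta}(T)\asymp_{p,s}\|w\|_{\ell_u}\,n^{-1/q},\qquad 1/u=1/s-1/r .$$
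*For the unweighted $\ell_s$ norm with $r\le s\le\infty$, the rate is $(\log(ed)/n)^{1/q}$.*

**Kernel Learning.** The unit ball of a reproducing kernel Hilbert space is an ellipsoid whose semi-axes are the square roots of the kernel eigenvalues.

**Proposition 5.2.** *If $T$ is an ellipsoid with semi-axes $w_1\ge w_2\ge\cdots$, and $w_i=0$ for $i>d$, then for every $n$,*
$$\mathcal R_{n,\delta}(T)\asymp_p\Big(\frac1n\sum_{i\le n}w_i^q\Big)^{1/q}.$$

The trace $\sum w_i^2$ of the finite-variance theory is thus replaced by $\sum w_i^q$. For $w_i=i^{-\kappa}$, the rate $n^{-1/q}$ holds uniformly in $d$ exactly when $\kappa>1/q$. By comparison, the functional $\gamma_{2,p}(T,|\cdot|)$ of Fang, Li and Samorodnitsky diverges with $d$ whenever $\kappa<1/p$, and $1/q<1/2<1/p$.

## 6 Conclusions

Below cotype $2p/(2-p)$, the difficulty of linear learning and mean estimation without variance is described by a Gaussian average with the worst covariance in a Schatten ball. At and above that cotype, this description fails. Theorem 3.2 still applies there, but we do not determine the minimax rate for every such norm. Our constants degenerate as $p$ approaches $1$ or $2$, and as $s$ approaches $r$. We make no claim of computational efficiency.

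## Appendix

Unless stated otherwise, $C$ depends only on $p$. Two elementary bounds are used repeatedly. For $x,y\ge0$ and $a,b>0$, splitting the sum where its two entries cross gives
$$\sum_j\min\{x\lambda_j^a,\ y\lambda_j^{-b}\}\le C_{a,b}\,x^{b/(a+b)}y^{a/(a+b)}. \tag{6}$$
For a vector $Z$ coupled with $G$ and any $\sigma>0$, the Donsker–Varadhan inequality gives
$$\mathbb E\langle G,Z\rangle\le\sigma I(G;Z)+\mathbb E|Z|^2/(2\sigma). \tag{7}$$

## A Proof of Results in Section 2

**Proof of Theorem 2.1.** The lower bounds are Proposition 3.3.

For the upper bounds, fix $N$ and an $e_N(T)$-net $S$ with $|S|\le2^N$. The problem is homogeneous under dilations of $T$, because $z\mapsto\ell(cz)/c$ is again $1$-Lipschitz. Rescale so that $W_N+N^{1/q}e_N=1$, apply Theorems 4.1 and 3.2, and scale back. With probability at least $1-\delta$,
$$\max_{t\in S}|\hat m_t-m_t|\le C(p,s,K)\big(W_N+N^{1/q}e_N+Dk^{1/q}\big)n^{-1/q}. \tag{8}$$
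By (1), $|m_t-m_u|\le|t-u|$. A minimizer of $\hat m_t$ over $S$ therefore has excess risk at most $e_N$ plus twice the bound (8).

Taking $N=n$, and recalling that the excess risk never exceeds $2D$, proves (2). Since $e_N$ decays exponentially for fixed $d$, letting $N\to\infty$ proves (3). ∎

**Proof of Corollary 2.2.** Apply the estimator of Cherapanamjeri et al. (2022) to half of the sample. With probability at least $1-\delta/2$, its Euclidean error is $O(((d+\log(2/\delta))/n)^{1/q})$. It thus gives a point $\tilde\mu$ with $|\tilde\mu-\mu|\le1$.

On this event, $X'=(X-\tilde\mu)/2$ satisfies (1). Compute $\hat m_t$ for $X'$ and the linear loss from the other half. Choose $z$ in the Euclidean unit ball minimizing $\max_S|\langle z,t\rangle-\hat m_t|$. Then
$$\|z-\mathbb EX'\|\le2\max_S|\hat m_t-m_t|+2e_N .$$
Return $\tilde\mu+2z$ and use (8) with large $N$.

Conversely, a mean estimate with error $\varepsilon$ gives excess risk at most $2\varepsilon$ for the linear loss. If $X$ satisfies (1), so does $(X-\mathbb EX)/2$. Hence Proposition 3.3(a) and (c) give the lower bound. ∎

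**Proof of Theorem 2.3.** The first statement implies the second by (3).

Suppose the first fails, and let $s_0\in[r,\infty]$ be the infimum of the cotypes of $E$. By Maurey and Pisier (1976), $E$ contains $2$-isomorphic copies of $\ell_{s_0}^d$ for all $d$. We may therefore arrange that $\|x\|_{\ell_\infty}\le\|x\|\le2\|x\|_{\ell_r}$.

Let $b_i$ be the Euclidean length of row $i$ of a matrix $A$. Jensen's inequality, applied to the diagonal of $AA^\top$, gives
$$\|b\|_{\ell_r}\le\|A\|_{S_r}. \tag{9}$$
Hence $W(T)\le C$, uniformly in $d$.

Let $i$ be uniform on $\{1,\dots,d\}$ and let $v_i$ be the $i$-th basis vector. Let $B$ be Bernoulli with mean $\rho=(\log d)/(2n)$. Then $X=\frac12\rho^{-1/p}B(G-v_i)$ satisfies (1). The information about $i$ in the sample is at most $n\rho/2=(\log d)/4$.

For the linear loss, the excess risk is $\frac12\rho^{1/q}(\|v_i\|-\hat t_i)$. This is at least $\rho^{1/q}/4$ unless $\hat t_i>1/2$. Since $|\hat t|\le2$, at most $16$ coordinates exceed $1/2$. Fano's inequality for lists gives, for large $d$,
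$$\mathbb P(\hat t_i>1/2)\le\frac{(\log d)/4+\log2}{\log(d/16)}\le\frac12 .$$
Thus $\mathcal R_{n,1/200}(T)\ge c((\log d)/n)^{1/q}$, and the second statement fails. ∎

## B Proof of Results in Section 3

**Proof of Lemma 3.1.** Let $\mathcal C\subset\mathbb R^S$ be the set of vectors that dominate the left side of (4) for some choice of measures. It is nonempty and upward closed. It is convex by the joint convexity of $\mathrm{KL}$.

Let $\nu$ have full support. For each $j$, take an optimal $M$ for $R_\nu(\sigma_j)$, and let $\theta'$ be a conditionally independent copy of $\theta$ given $M$. Put $\mu_j=\nu$ and $\pi_{t,j}=\mathrm{Law}(\theta'|\theta=t)$. The $\nu$-average of the bracket in (4) is
$$I(\theta;\theta')+\sigma_j^{-2}\mathbb E|\theta-\theta'|^2\le2R_\nu(\sigma_j).$$
So some $c\in\mathcal C$ has $\langle\nu,c\rangle\le2\mathcal M(S)$.

If the constant vector $\Lambda$ were not in $\mathcal C$, separation would give a probability vector $\nu$ with $\langle\nu,c\rangle\ge\Lambda$ for all $c\in\mathcal C$. Mixing $\nu$ with a small multiple of the uniform law gives a contradiction, since every $c\in\mathcal C$ is nonnegative. ∎

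**Proof of Theorem 3.2.** Fix $t$. Draw $u_j\sim\pi_{t,j}$ for $j\ge j_0$, independently of each other and of a fresh observation. Put
$$y_j=f_t-f_{u_j},\qquad \psi_j=\mathbb E\min\{1,y_j^2/\tau_j^2\}.$$
Then $|y_j|\le|\langle t-u_j,X\rangle|$ and $y_{j_0}=f_t$. Since $D\le2$ and $k\ge1$, we also have $\tau_{j_0}\asymp D(n/k)^{1/p}$.

*Step 1: bias.* Let $U=\sum_{j>j_0}[y_{j-1}-y_j]_{3\tau_j}$, so that $\mathbb EU=\mathbb E\hat m_t$. Let $l\ge j_0$ be the first index with $|y_l|>\tau_l$. No term before $l$ is clipped, and there are three cases.

- If there is no such index, the sum telescopes and $U=f_t$.
- If $l>j_0$, then $|f_t-U|\le|y_{l-1}|+\sum_{j\ge l}3\tau_j\le8\tau_l$.
- If $l=j_0$, then $|f_t-U|\le|f_t|+3\tau_{j_0}\le4|f_t|\le4\tau_{j_0}^{1-p}|f_t|^p$.

Consequently,
$$|m_t-\mathbb E\hat m_t|\le4\tau_{j_0}^{1-p}D^p+8\sum_{j>j_0}\tau_j\psi_j. \tag{10}$$

*Step 2: fluctuation.* The variables $Z_{u,u'}=[f_u-f_{u'}]_{3\tau_j}/(3\tau_j)$ lie in $[-1,1]$, where $e^z\le1+z+z^2$. Hence
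$$\mathbb E\exp\Big\{\pm\sum_i(Z^{(i)}_{u,u'}-\mathbb EZ_{u,u'})-n\mathbb EZ_{u,u'}^2\Big\}\le1 .$$
Integrate against $\mu_j\otimes\mu_{j-1}$ and apply Markov's inequality at level $e^{k_j}$, where $k_j=k+(j-j_0)\log2$. The total failure probability over both signs and all $j>j_0$ is at most $\delta$.

On the remaining event, change measure to $\pi_{t,j}\otimes\pi_{t,j-1}$ by Donsker–Varadhan. The average of $\mathbb EZ^2$ under this measure is at most $\psi_j+\psi_{j-1}$. Writing $\kappa_j=\mathrm{KL}(\pi_{t,j}\|\mu_j)$, we obtain, simultaneously for all $t$,
$$|\hat m_t-\mathbb E\hat m_t|\le3\sum_{j>j_0}\tau_j\Big(\psi_j+\psi_{j-1}+\frac{\kappa_j+\kappa_{j-1}+k_j}n\Big). \tag{11}$$

By (4), the terms containing $\kappa_j$ contribute at most $C\Lambda n^{-1/q}$. Those containing $k_j$ contribute at most $CD(k/n)^{1/q}$. Also,
$$\tau_{j_0}\psi_{j_0}\le\tau_{j_0}^{1-p}D^p\le CD(k/n)^{1/q}.$$

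*Step 3: all links together.* Define
$$Q=\sum_{j>j_0}\lambda_j\sigma_j^{-2}\,\mathbb E(t-u_j)(t-u_j)^\top .$$
Then $\operatorname{tr}Q\le\Lambda$ by (4). Averaging over an independent $G$ and using (1),
$$\mathbb E\langle QX,X\rangle^{p/2}=C\,\mathbb E|\langle Q^{1/2}G,X\rangle|^p\le C\Lambda^{p/2}.$$
The average of $y_j^2$ over $u_j$ is at most $\sigma_j^2\lambda_j^{-1}\langle QX,X\rangle$. Using concavity, (6) and $1+2/r=2/p$, we get
$$\sum_{j>j_0}\tau_j\psi_j\le n^{1/p}\,\mathbb E\sum_j\min\big\{\lambda_j,\ n^{-2/p}\langle QX,X\rangle\lambda_j^{-2/r}\big\}\le C\Lambda^{p/2}n^{-1/q}.$$
Since $\Lambda\ge1$, substituting into (10) and (11) completes the proof. ∎

**Proof of Proposition 3.3.** *(a)* Let $A$ have rank at most $n$ and $\|A\|_{S_r}\le1$. Then $AG$ has the law of $\sum_{i\le n}g_iy_i$, where the $g_i$ are standard Gaussian and the $y_i$ are orthogonal, possibly zero, with $\sum|y_i|^r\le1$. Put $Z=\sum\epsilon_iy_i$. Under finite cotype, Gaussian and Rademacher averages are equivalent (Maurey and Pisier, 1976). Thus $\mathbb E\|Z\|\ge c_{s,K}\mathbb E\|AG\|$.

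Let $\rho=\frac12(2K)^{-s}$. Given the signs, let $X=(n/\rho)^{1/p}\epsilon_iy_i$ with probability $\rho/n$ for each $i$, and $X=0$ otherwise. Hölder's inequality gives
$$\mathbb E|\langle X,u\rangle|^p=\sum|\langle y_i,u\rangle|^p\le|u|^p .$$
For the linear loss, the excess risk is $(\rho/n)^{1/q}\Delta$, where $\Delta=\|Z\|+\langle Z,\hat t\rangle\in[0,2\|Z\|]$.

Let $O$ be the set of sampled indices and $Z_O=\sum_{i\in O}\epsilon_iy_i$. The remaining signs are independent of the data given $O$. Hence $\mathbb E\Delta\ge\mathbb E\|Z\|-\mathbb E\|Z_O\|$.

Given $|O|=h\ge1$, the set $O$ is uniform. Take $b=\lfloor n/h\rfloor\ge n/(2h)$ disjoint uniformly random sets $O_1,\dots,O_b$ of size $h$. By Jensen's inequality and cotype,
$$b^{1/s}\,\mathbb E\|Z_{O_1}\|\le\mathbb E\Big(\sum_l\|Z_{O_l}\|^s\Big)^{1/s}\le K\,\mathbb E\|Z_{\cup O_l}\|\le K\,\mathbb E\|Z\| .$$
As $\mathbb E|O|\le\rho n$, it follows that $\mathbb E\|Z_O\|\le K(2\rho)^{1/s}\mathbb E\|Z\|=\frac12\mathbb E\|Z\|$.

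Finally, $\mathbb E\|Z\|^2\le2(\mathbb E\|Z\|)^2$ (Latała and Oleszkiewicz, 1994). The Paley–Zygmund inequality now gives $\mathbb P(\Delta\ge\frac14\mathbb E\|Z\|)\ge1/128>\delta$.

*(b)* Let $\varepsilon=e_n(T)$. Greedy selection gives $2^n+1$ points of $T$ at mutual distances at least $\varepsilon$. Let $\theta$ be uniform on them. Take $X=G$, an independent uniform phase $U\in[0,2\pi]$, and a sign $Y$ with conditional mean $\frac12\cos(\langle\theta,G\rangle/\varepsilon+U)$. For the loss $\ell(z)=\varepsilon Y(\cos U-\cos(z/\varepsilon+U))$,
$$m_t-m^*=\frac\varepsilon4\Big(1-e^{-|t-\theta|^2/(2\varepsilon^2)}\Big).$$
One observation has $\chi^2$ divergence $1/8$ from the law in which $Y$ is a fair sign. By Fano's inequality, $|\hat t-\theta|\ge\varepsilon/2$ with probability at least
$$1-\frac{n/8+\log2}{\log(2^n+1)}\ge\frac14 .$$

*(c)* Choose $u$ with $|u|=1$ and $\|u\|=D$. Put $\rho=\frac14\min\{1,\log(1/\delta)/n\}$. Consider the two laws under which $X=\pm\rho^{-1/p}u$ with probability $\rho$, and $X=0$ otherwise. For the linear loss, the two excess risks of any $t$ add up to $2D\rho^{1/q}$. Under both laws, the sample is identically zero with probability $(1-\rho)^n\ge\sqrt\delta>2\delta$. So under one of them, the excess risk is at least $D\rho^{1/q}$ with probability greater than $\delta$. ∎

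## C Proof of Results in Section 4

We first establish two auxiliary lemmas.

**Lemma C.1.** *Let $M$ be finitely valued, let $x_M\in\mathbb R^d$ be a function of $M$, and let $Y$ be $x_M/\sigma$ plus independent standard Gaussian noise. There is a coupling of $M$ with $G$ in which the conditional laws of $G$ have positive log-concave densities with respect to $\gamma$, and*
$$\sigma^{-1}\mathbb E\langle G,x_M\rangle-I(G;M)\ge\frac13\Big(I(M;Y)+\sigma^{-2}\,\mathbb E\big|x_M-\mathbb E[x_M|Y]\big|^2\Big).$$

*Proof.* We may take $\sigma=1$. Let $Y_u=ux_M+B_u$ for $0\le u\le1$, where $B$ is an independent Brownian motion. The variable $Y_u$ is sufficient for $M$ given the path up to time $u$. Put $\hat x_u=\mathbb E[x_M|Y_u]$ and $v(u)=\mathbb E|x_M-\hat x_u|^2$.

By Lévy's characterization, the innovation $G'=Y_1-\int_0^1\hat x_u\,du$ is standard Gaussian. Duncan's (1970) formula states that $2I(M;Y_1)=\int_0^1v(u)\,du$. Therefore
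$$\mathbb E\langle G',x_M\rangle=\int_0^1v(u)\,du=2I(M;Y),\qquad I(G';M)\le I(M;Y).$$
Since $v$ is nonincreasing, $v(1)\le2I(M;Y)$. So $G'$ satisfies the stated inequality.

It remains to show that the left side is maximized by a log-concave coupling. Let $w_i=\mathbb P(M=i)>0$, and put
$$Z_c(g)=\sum_iw_ie^{\langle g,x_i\rangle+c_i},\qquad \Psi(c)=\mathbb E\log Z_c(G).$$
Since $\Psi(c)\ge\max_i(c_i+\log w_i)$, it has a minimizer $c$ on the hyperplane $\sum w_ic_i=0$. The first-order conditions say that each
$$h_i(g)=e^{\langle g,x_i\rangle+c_i}/Z_c(g)$$
is a probability density with respect to $\gamma$. These densities are log-concave and satisfy $\sum w_ih_i=1$, so they define a coupling. For any coupling with densities $h_i'$,
$$\mathbb E\langle G,x_M\rangle-I(G;M)=\Psi(c)-\sum_iw_i\,\mathrm{KL}(h_i'\gamma\|h_i\gamma).$$
This is largest when $h_i'=h_i$. ∎

**Lemma C.2.** *For every matrix $A$,*
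$$\mathbb E\|AG\|\le3W_N(T)\big(\|A\|_{S_r}+N^{-1/q}\|A\|_{S_2}\big).$$

*Proof.* The $N$ largest singular values contribute at most $W_N\|A\|_{S_r}$. The remainder $A'$ has $\|A'\|_{\rm op}\le N^{-1/r}\|A\|_{S_r}$.

Let $\Gamma$ be a standard Gaussian $d\times N$ matrix and $g$ an independent standard Gaussian vector in $\mathbb R^N$. Then $A'\Gamma g$ has the law of $|g|A'G$. Conditioning on $\Gamma$ gives
$$\sqrt{N/2}\;\mathbb E\|A'G\|\le W_N\,\mathbb E\|A'\Gamma\|_{S_r}\le W_NN^{1/r}\,\mathbb E\|A'\Gamma\|_{\rm op}.$$
Conclude with the Chevet–Gordon inequality $\mathbb E\|A'\Gamma\|_{\rm op}\le\|A'\|_{S_2}+\sqrt N\|A'\|_{\rm op}$. ∎

**Proof of Lemma 4.2.** *Step 1: a greedy filtration.* Choose $\theta\sim\nu$ with $\sum\lambda_jR_\nu(\sigma_j)\ge\mathcal M(S)/2$. Given $M_{<j}$, let $M_j$ be a minimizer in the definition of $R(\sigma_j)$ for the conditional law of $\theta$, taking at most $|S|+1$ values. Put
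$$x_j=\mathbb E[\theta|M_{\le j}],\qquad H_j=I(\theta;M_j|M_{<j}),\qquad D_j=\mathbb E|\theta-x_j|^2 .$$

Comparing $M_j$ with the competitor $(M_j,M_{j+1})$ gives $D_j-D_{j+1}\le\sigma_j^2H_{j+1}$. Comparing it with $\theta$ gives $D_j\le\sigma_j^2\log|S|\to0$. Using $M_{\le j}$ in the definition of $R_\nu(\sigma_j)$, we find
$$R_\nu(\sigma_j)\le\sum_{l\le j}H_l+\sum_{l\ge j}(\sigma_l/\sigma_j)^2H_{l+1}.$$
Multiply by $\lambda_j$ and sum over $j$. The resulting geometric series converge because $\beta<2$. Hence $\mathcal M(S)\le C\sum_{j\le J}\lambda_jH_j$ for some finite $J$. Put $M=M_{\le J}$.

*Step 2: Gaussian couplings.* Given $M_{<j}$, apply Lemma C.1 to $M_j$, $x_j$ and $\sigma_j$. The noisy observation $Y$ of that lemma is another competitor to $M_j$. Its information about $\theta$ is at most its information about $M_j$. Its mean squared error for $\theta$ is $D_j$ plus its mean squared error for $x_j$. Optimality of $M_j$ therefore gives
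$$H_j\le I(M_j;Y|M_{<j})+\sigma_j^{-2}\,\mathbb E\big|x_j-\mathbb E[x_j|Y,M_{<j}]\big|^2. \tag{12}$$

Lemma C.1 provides log-concave densities $h_{j,M}$ that depend only on $M_{\le j}$ and satisfy $\mathbb E[h_{j,M}(g)|M_{<j}]=1$. Given $(\theta,M)$, draw the $G_j$ independently with these densities. Successive conditioning gives $\mathbb E\prod_jh_{j,M}(g_j)=1$. Thus the $G_j$ are independent standard Gaussians.

Moreover, $I_j=I(G_j;M_j|M_{<j})\le\log(|S|+1)\le2N$. Lemma C.1 and (12) give
$$\mathbb E\langle\zeta_j,\theta\rangle=\mathbb E\langle G_j,x_j\rangle\ge\sigma_j(I_j+H_j/3).$$
It follows that
$$V\ge\mathbb E\langle\xi,\theta\rangle\ge\sum_{j\le J}\lambda_j(I_j+H_j/3).$$
This proves the first two claims in (5). The third follows from $I_j\le\min\{2N,V/\lambda_j\}$ and (6), with exponents $1/r$ and $1/q$. ∎

**Proof of Lemma 4.3.** Let $U_l$ attain $R_l=R_\nu(\sigma_l)$. Take these variables conditionally independent of each other and of $G$, given $\theta$. Put $z_l=\mathbb E[\theta|U_l]$, $z_0=0$ and $R_0=4$. For $l\ge1$,
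$$I(G;z_l-z_{l-1})\le R_l+R_{l-1},\qquad \mathbb E|z_l-z_{l-1}|^2\le2\sigma_l^2R_l+2\sigma_{l-1}^2R_{l-1}.$$
By (7), $\mathbb E\langle G,z_l-z_{l-1}\rangle\le C\sigma_l(R_l+R_{l-1})$.

Since $I(G;\theta,U_j)=I(G;\theta)$, inequality (7) also gives $\mathbb E\langle G,\theta-z_j\rangle\le\sigma_jI(G;\theta)+\sigma_jR_j/2$. Add these bounds. ∎

**Proof of Lemma 4.4.** We use two classical results.

- If $h$ is a log-concave probability density with respect to $\gamma$, there is a Lipschitz map $\Phi$ carrying $\gamma$ to $h\gamma$ whose Jacobian is symmetric, with $0\preceq\nabla\Phi\preceq\mathrm{Id}$ almost everywhere (Caffarelli, 2000).
- For a Lipschitz map $F$ into a finite-dimensional normed space, $\mathbb E\|F(G)-\mathbb EF(G)\|\le\frac\pi2\mathbb E\|\nabla F(G)G'\|$, where $G'$ is an independent copy of $G$ (Pisier, 1986, Theorem 2.2).

*Step 1: packing.* Let $\Phi_{j,M}$ be Caffarelli's map onto the law of $G_j$ given $M$. Start from independent standard Gaussians $(G^L_j)_j$, independent of $\mathbf M$, and set
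$$G^{i-1}_j=\Phi_{j,M^i}(G^i_j),\qquad i=L,\dots,1 .$$
Downward induction and Lemma 4.2 show that $(G^i_j)_j$ is a family of independent standard Gaussians, independent of $M^1,\dots,M^i$. They also show that $(M^i,(G_j^{i-1})_j)$ has the law of $(M,(G_j)_j)$.

Given $M^i$, the vector $G^{i-1}_j$ is a function of $G^i_j$, and $M^i$ is independent of $(G^i_j,M^{i+1},\dots,M^L)$. The chain rule gives
$$I(G^{i-1}_j;M^i,\dots,M^L)\le I_j+I(G^i_j;M^{i+1},\dots,M^L).$$
Hence $I(G^0_j;\mathbf M)\le LI_j$.

Put $\eta^i=\sum_ja_j(G^i_j-G^{i-1}_j)+\xi^i$. Telescoping yields
$$\sum_i\xi^i=\sum_ja_j(G^0_j-G^L_j)+\sum_i\eta^i .$$
Take conditional expectations given $\mathbf M$. The terms $G^L_j$ vanish, so it suffices to prove $\mathbb E\|\eta^i\|\le CW_NV^{1/r}$.

*Step 2: the error is a Gaussian average.* Given $M^i$, the vector $\eta^i$ is a centered Lipschitz function of $(G^i_j)_j$. Define
$$A_j=\mathrm{Id}-\nabla\Phi_{j,M^i}(G^i_j),\qquad B=\sum_ja_j^2A_j^2 .$$
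Pisier's inequality and Lemma C.2 give
$$\mathbb E\|\eta^i\|\le\frac\pi2\,\mathbb E\|B^{1/2}G'\|\le CW_N\,\mathbb E\big(\|B^{1/2}\|_{S_r}+N^{-1/q}\|B^{1/2}\|_{S_2}\big). \tag{13}$$

We have $(1-x)^2\le1-x^2$ on $[0,1]$. Together with the Gaussian Poincaré inequality, this gives
$$\mathbb E\operatorname{tr}A_j^2\le d-\mathbb E\|\nabla\Phi_{j,M^i}(G^i_j)\|_{S_2}^2\le d-\mathbb E|G_j-\zeta_j|^2=\mathbb E|\zeta_j|^2\le2I_j .$$
The last step is (7) with $Z=\zeta_j$ and $\sigma=1$. By (5),
$$\mathbb E\|B^{1/2}\|_{S_2}\le\Big(2\sum_ja_j^2I_j\Big)^{1/2}\le CN^{1/q}V^{1/r}.$$

*Step 3: the Schatten norm.* Since $0\preceq A_j\preceq\mathrm{Id}$, we have $\sum_{j\ge l}a_j^2A_j^2\preceq C_0a_l^2\,\mathrm{Id}$. By Weyl's inequality, the number of eigenvalues of $B$ above $(C_0+1)a_l^2$ is at most $a_l^{-2}\sum_{j<l}a_j^2\operatorname{tr}A_j^2$. For $l=1$ there are none. Grouping the eigenvalues by size and using $r>2$,
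$$\operatorname{tr}B^{r/2}\le C\sum_{l\ge2}a_l^{r-2}\sum_{j<l}a_j^2\operatorname{tr}A_j^2\le C\sum_j\lambda_j\operatorname{tr}A_j^2 .$$
By (5), the expectation of the right side is at most $CV$. So $\mathbb E\|B^{1/2}\|_{S_r}\le CV^{1/r}$, and (13) completes the proof. ∎

**Proof of Theorem 4.1.** Take the signal of Lemma 4.2. Let $L=2^b$ for a positive integer $b$, and put $\Xi=\sum_{i\le L}\xi^i$. The summands are independent and centered. Symmetrization, cotype and Jensen's inequality give
$$\mathbb E\|\Xi\|\ge\frac12\,\mathbb E\Big\|\sum\epsilon_i\xi^i\Big\|\ge\frac{L^{1/s}}{2K}\,V. \tag{14}$$

As functions of $\mathbf M$, choose $t^\circ\in T$ with $\langle\Xi,t^\circ\rangle=\|\Xi\|$, and $\theta\in S$ with $|\theta-t^\circ|\le\varepsilon$. By Lemma 4.4 and $W_N\le1$,
$$\mathbb E\|\Xi\|\le\sum_ja_j\mathbb E\langle G^0_j,\theta\rangle+\sum_ja_j\mathbb E\langle G^0_j,t^\circ-\theta\rangle+CLV^{1/r}.$$
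Optimizing (7) over $\sigma$ bounds the second sum by $\varepsilon\sum_ja_j\sqrt{2LI_j}$. By (5) and $N^{1/q}\varepsilon\le1$, this is at most $CLV^{1/r}$.

For the first sum, let $\nu$ be the law of $\theta$, and apply Lemma 4.3 to $G^0_j$ at level $j+b$. We have
$$La_j\sigma_{j+b}=L^{1/r}\lambda_j,\qquad \sigma_l\sum_{j\ge l-b}a_j\le CL^{1/r}\lambda_l .$$
The first sum is therefore at most
$$L^{1/r}\sum_j\lambda_jI_j+C+CL^{1/r}\sum_l\lambda_lR_\nu(\sigma_l)\le C+CL^{1/r}\big(V+\mathcal M(S)\big).$$

Combining this with (14) and $\mathcal M(S)\le CV$, we obtain
$$\frac{L^{1/s}}{2K}\,V\le C_1L^{1/r}V+C_1+C_1LV^{1/r},$$
where $C_1$ depends only on $p$. Since $s<r$, we can fix $L=L(p,s,K)$ with $L^{1/s}/(2K)\ge C_1L^{1/r}+1$. Then $V\le C_1+C_1LV^{1/r}$. As $V$ is finite and $r>1$, this bounds $V$, and hence $\mathcal M(S)$, by a constant depending only on $p,s,K$. ∎

## D Proof of Results in Section 5

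**Proof of Proposition 5.1.** Let $s<r$. By the equivalence of Gaussian moments, $\mathbb E\|AG\|\asymp_s(\sum|w_ib_i|^s)^{1/s}$, where the $b_i$ are the row lengths of $A$. Inequality (9) is an equality for diagonal matrices. Hölder's inequality then gives $W(T)\asymp_s\|w\|_{\ell_u}$, and Theorem 2.1 applies.

Let $s\ge r$. The lower bound is in the proof of Theorem 2.3 for large $d$, and follows from Proposition 3.3(c) for bounded $d$.

For the upper bound, note that $T$ lies in the unit ball of $\ell_\beta$. Put $h=\log(ed)$ and let $S$ be any finite subset of $h^{-1/q}T$. Given $\sigma$, put $y_i=|\theta_i|/(\sigma\sqrt h)$. Let $M$ be obtained from $\theta$ by setting the coordinates with $y_i\le1$ to zero and rounding the others to $\sigma\mathbb Z$.

Bound the entropy of $M$ by coding each coordinate with mass $1-1/(2d)$ at zero and $c/(dz^2)$ at $\sigma z\ne0$. A retained coordinate costs at most $Chy_i$, including its rounding error. A discarded one has scaled distortion $hy_i^2$. Thus
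$$R_\nu(\sigma)\le1+Ch\,\mathbb E\sum_i\min\{y_i,y_i^2\}.$$
By (6),
$$\sum_j\lambda_jR_\nu(\sigma_j)\le1+Ch^{\beta/q}\,\mathbb E\|\theta\|_{\ell_\beta}^\beta\le C .$$
Apply Theorem 3.2 to a fine net and rescale. ∎

**Proof of Proposition 5.2.** Diagonal matrices supported on the first $n$ axes give $W_n(T)\ge c(\sum_{i\le n}w_i^q)^{1/q}$. The lower bound follows from Proposition 3.3(a).

For the upper bound, restrict $T$ to the span of the first $\min(n,d)$ axes. This raises the optimal risk by at most $w_{n+1}\le(n^{-1}\sum_{i\le n}w_i^q)^{1/q}$. Then apply Proposition 5.1 with $s=2$. ∎
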